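\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,pifont}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Quantum Markov Decision Processes: Near-Tightness of the Semi-Definite Program for Closed Reversible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
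Saldi, Sanjari and Y\"uksel introduced a semi-definite program (SDP) that bounds from below the cost of a quantum Markov decision process (q-MDP) under classical-state-preserving policies. They proved it exact under an assumption that forces the value function to be linear. We prove an approximate converse without this assumption for closed reversible q-MDPs, whose actions select unitaries such as sampled evolutions of real Hamiltonians.

Let $D$ be the value of an SDP relaxation of the problem of moving populations $p$ to populations $q$. For every $\kappa>0$, a pure state can be steered from $p$ to within $\eps$ of $q$ in $O\bigl(((1+D)/\eps^4)^{1+\kappa}\bigr)$ steps, using only diagonal phases between the unitaries and no ancilla. The constant depends only on $\kappa$ and the number of actions, and not on the dimension. If the diagonal entries of the unitaries are bounded away from zero, or if a single unitary is applied an even number of times, then reaching $q$ takes $\Omega(D)$ steps even with unlimited quantum memory. Under the first condition, for a pure initial state and an action-independent cost, it follows that the normalized value of the discounted SDP at effective horizon $H$ is achieved, up to any fixed error, by an actual policy at effective horizon $O(H^{1+\kappa})$.
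\end{abstract}

\section{Introduction}

The linear program of a classical Markov decision process is exact because each feasible point is the occupation measure of a policy \cite[Chapter 6]{HeLa96}. Barry, Barry and Aaronson asked whether the algorithms of the classical theory have quantum analogues \cite{BaBaAa14}. Saldi, Sanjari and Y\"uksel took up this question in their theory of q-MDPs \cite{SSY1,SSY2}, where the linear program becomes a semi-definite program. A feasible point of the quantum program need not come from a policy, so in general the program gives only a lower bound. Equality is obtained in \cite{SSY2} by assuming that a linear function solves the dynamic programming equation. This assumption fails already for a rotating qubit (Remark~\ref{rem:assumption}). One would therefore like to know what the program says about the control problem when the value function is not linear.

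We answer this question for closed systems whose dynamics can be reversed, directly or by complex conjugation. In the basic example, a fixed symmetric unitary $U$ alternates with diagonal unitaries chosen by the controller. We show that an SDP with $n\times n$ matrix variables determines the number of steps needed to move the populations of a pure state, up to a fixed error in the target and an arbitrarily small loss in the exponent. No constant depends on the dimension $n$.

The closest earlier results come from quantum query complexity, where reduced density operators describe algorithms \cite{BaSaSz03} and the adversary SDP characterizes the cost of state conversion \cite{LMRSS11}. Belovs and Yolcu \cite{BeYo23} realize a feasible point by carrying a small multiple of its purification as a catalyst. Yolcu \cite{Yol22} extends this construction to time-optimal control with a coherent idle action. It takes a number of steps linear in the SDP value, but it needs a quantum workspace large enough to purify the SDP solution. Ancillas are also used in the conversion of continuous-time query algorithms to discrete time \cite{CGMSY09}. The policies of \cite{SSY2} carry no workspace from one step to the next, so these results do not apply to them. We borrow the idea of a small catalyst and show how to do without the workspace.

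In the control literature, commutators with symmetries of the controls give lower bounds on control times \cite{LARR18,BuBoZi20,WiBu25}, and moment hierarchies give numerical certificates \cite{NaBa26}. The dual of our program is a bound of commutator type, and it is a discrete-time relative of the spectral distance of Connes \cite{Con89}. On the constructive side, \cite{LABR19} implements arbitrary gates with diagonal controls in time $O(n^3)$ divided by the weakest coupling, \cite{ChMe26} estimates state-to-state times for randomly oriented controls, and \cite{FKHK26} rounds an SDP in order to engineer Hamiltonians. These three works measure continuous evolution time and allow strong or instantaneous pulses. In a q-MDP, every pulse costs one step.

This is the main difficulty. An SDP solution of size $D$ is a mixture of many rank-one operations. If $N$ of them are sampled independently, as in Maurey's argument \cite{Pis81} or randomized Hamiltonian simulation \cite{Cam19}, the resulting error bound is of order $D/\sqrt N$, which calls for $N\approx D^2$. To avoid this loss, we rearrange the solution so that all probability moves upward along a single potential. The sampling errors at different levels of the potential are then uncorrelated. A linear feedback can disperse them, so that an error of age $\tau\le D$ retains about a fraction $1/\tau$ of its variance. The feedback is used only in designing the policy, which is a deterministic sequence of unitaries.

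\subsection{Contributions}
\begin{itemize}
\item[\ding{43}] In Section~\ref{sec:model}, we introduce closed reversible q-MDPs and an SDP distance $D(p,q)$ between population vectors. For aperiodic models, and for even horizons with a single unitary, it bounds the transfer time from below even for controllers with quantum memory (see Proposition~\ref{prop:lower}).
\item[\ding{43}] In Section~\ref{sec:phase}, we prove the main result. In every closed reversible q-MDP, diagonal phases transfer a pure state to any fixed accuracy in $O((1+D)^{1+\kappa})$ steps, uniformly in the dimension (see Theorem~\ref{thm:main}). Between basis states the transfer can be made exact (see Corollary~\ref{cor}).
\item[\ding{43}] In Section~\ref{sec:disc}, we show that the discounted SDP of \cite{SSY2} is tight up to a fixed error and an almost linear rescaling of the horizon. This holds for closed, reversible and aperiodic models with a pure initial state and an action-independent cost (see Theorem~\ref{thm:disc}).
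\end{itemize}

\section{Closed Quantum Markov Decision Processes}\label{sec:model}

Let $\sX=\{1,\dots,n\}$ and $\sA=\{0,\dots,m\}$, $m\ge1$, label orthonormal bases of $\mathcal H_{\sX}$ and $\mathcal H_{\sA}$. Products, quotients, moduli, square roots and inequalities of vectors are taken coordinatewise, and $f\cdot b=\sum_xf_xb_x$. A vector is also regarded as a diagonal matrix. We write $\dg M$ for the diagonal of $M$ and $\overline M$ for its entrywise conjugate. The \emph{populations} of a state $\rho$ are $\dg\rho$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the $\ell^1$ or trace norm. The letter $C$ denotes absolute constants, and subscripts on it show all other dependence.

\subsection{The Model and the Policies}

A q-MDP \cite{SSY1} evolves by $\sigma_t=\gamma_t(\rho_t)$ and $\rho_{t+1}=\N(\sigma_t)$. Here $\N$ is a fixed quantum channel from $\mathcal H_{\sX}\otimes\mathcal H_{\sA}$ to $\mathcal H_{\sX}$, and the policy $\{\gamma_t\}$ consists of channels in the opposite direction. The policy is \emph{classical-state-preserving} if $\tr_{\sA}\gamma_t(|x\rangle\langle x|)=|x\rangle\langle x|$ for all $x$ and $t$. We put $\sigma^a=(I\otimes\langle a|)\,\sigma\,(I\otimes|a\rangle)$.

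\begin{definition}
A q-MDP is \emph{closed} if there are unitaries $U_0=I,U_1,\dots,U_m$ with
\[
\N(\sigma)=\sum_{a\in\sA}U_a\sigma^aU_a^\dagger .
\]
It is \emph{reversible} if, for each $a\ge1$, at least one of $U_a^\dagger$ and $U_a^{\mathsf T}$ belongs to $\{U_1,\dots,U_m\}$. It is \emph{$\alpha$-aperiodic} if $|\langle x|U_a|x\rangle|\ge\alpha>0$ for all $x$ and $a$.
\end{definition}

Any family of symmetric or Hermitian unitaries is reversible. Examples are the discrete Fourier transform, reflections, and $e^{-\ii\tau H_0}$ for a real symmetric $H_0$. The last example is $\cos(\tau\|H_0\|)$-aperiodic when $0\le\tau\|H_0\|<\pi/2$.

We compare a small class of controllers with a large one.

\begin{definition}
A \emph{phase policy} has the form $\gamma_t(\rho)=Z_t\rho Z_t^\dagger\otimes|a_t\rangle\langle a_t|$, where $Z_t$ is a diagonal unitary and $a_t\in\sA$. A \emph{relaxed trajectory} is any sequence of density operators with $\dg\tr_{\sA}\sigma_t=\dg\rho_t$ and $\rho_{t+1}=\N(\sigma_t)$.
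\end{definition}

Phase policies are classical-state-preserving. A channel that fixes each $|x\rangle\langle x|$ has Kraus operators that are diagonal in $x$, so it preserves populations. The same is true if the channel also acts on a memory register and fixes each $|x\rangle\langle x|$ for every state of the memory. Relaxed trajectories therefore cover all classical-state-preserving controllers, including those with quantum memory and measurement feedback.

It is convenient to describe phase policies by matrices. A \emph{word of length $N$} is a product of diagonal unitaries and exactly $N$ factors from $\{U_a,\overline{U_a}:a\ge1\}$.

\begin{lemma}\label{lem:word}
For every word $W$ of length $N$ and every vector $\psi$, there is an $N$-step phase policy, not using action $0$, that maps $\psi$ to $W\psi$ up to a final diagonal unitary.
\end{lemma}

\begin{proof}
We have $\overline{U_a}\varphi=\overline{U_a\overline\varphi}$, and any given vector is mapped to its conjugate by some diagonal unitary. Apply this to one factor at a time.
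\end{proof}

The conjugate of a word is a word of the same length. In a reversible model, so is its inverse. By a \emph{reflection} we shall mean a matrix $h=U_a^\dagger sU_a$ with $a\ge1$ and $s\in\{\pm1\}^n$. In a reversible model, $e^{\ii\tau h}=U_a^\dagger e^{\ii\tau s}U_a$ is a word of length $2$ for every $\tau\in\R$.

\subsection{SDP Formulation of the Steering Problem}

For probability vectors $p$ and $q$, consider the following program over Hermitian $n\times n$ matrices. Its value is $+\infty$ if it is infeasible.
\begin{tcolorbox}[colback=white]
\[
(\textbf{SDP-d})\quad D(p,q)=\min\sum_{a=1}^m\|M_a\|_1\quad\text{s.t.}\quad\sum_{a=1}^m\dg M_a=q-p,\quad\dg(U_aM_aU_a^\dagger)=0\ \ \forall a.
\]
\end{tcolorbox}
The constraints say that $\sum_a\tr M_a(f-U_a^\dagger g_aU_a)=f\cdot(q-p)$ for all $f,g_a\in\R^n$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:dual}
D(p,q)=\sup\bigl\{f\cdot(q-p):\ f,g_a\in\R^n,\ \|f-U_a^\dagger g_aU_a\|\le1\text{ for all }a\ge1\bigr\}.
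\end{equation}

\begin{proposition}\label{prop:lower}
Consider a closed q-MDP.
\begin{itemize}
\item[(a)] Suppose it is $\alpha$-aperiodic. If $q-p=\dg\N(\sigma)-\dg\tr_{\sA}\sigma$ with $\sigma\succcurlyeq0$, then $D(p,q)\le(2/\alpha)\tr\sigma$. In particular, a relaxed trajectory from populations $p$ to populations $q$ has at least $\alpha D(p,q)/2$ steps.
\item[(b)] Suppose it is reversible and $m=1$. If a relaxed trajectory from $p$ to $q$ uses only action $1$ and has an even number $N$ of steps, then $N\ge D(p,q)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $(f,g_a)$ be feasible in \eqref{eq:dual}. The diagonal entries of $U_af-g_aU_a$ show that $|f-g_a|\le1/\alpha$. Hence $\|U_a^\dagger fU_a-f\|\le2/\alpha$, and
\[
f\cdot(q-p)=\sum_{a\ge1}\tr\sigma^a(U_a^\dagger fU_a-f)\le(2/\alpha)\tr\sigma .
\]
For a trajectory, take $\sigma=\sum_t\sigma_t$.

(b) Write $U=U_1$ and $p_t=\dg\rho_t$. Let $\rho'=\rho_2$ if $U$ is Hermitian, and otherwise let $\rho'=\overline{\rho_2}$, in which case $U$ is symmetric. Then $U\rho'U^\dagger$ equals $\sigma_1^1$ or its conjugate, so its diagonal is $p_1$. Thus $M=\rho'-\sigma_0^1$ satisfies $\dg M=p_2-p_0$, $\dg(UMU^\dagger)=0$ and $\|M\|_1\le2$. Add these matrices over consecutive pairs of steps.
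\end{proof}

\section{Construction of Near-Optimal Phase Policies}\label{sec:phase}

The following theorem is the main result of the paper. It does not require aperiodicity.

\begin{theorem}\label{thm:main}
Consider a closed reversible q-MDP, and let $D=D(p,q)<\infty$. For all $\kappa>0$ and $\eps\in(0,1]$, there is a word $W$ of even length
\[
N\le C_\kappa\left(\frac{m^3(1+D)}{\eps^4}\right)^{1+\kappa}
\]
such that $\|W\sqrt p-\sqrt q\|\le\eps$. Consequently, from every pure state with populations $p$, some phase policy reaches in $N$ steps a state $\psi$ with $\bigl\||\psi|-\sqrt q\bigr\|\le\eps$.
\end{theorem}

The policy will be assembled from elementary operations of the following kind.

\begin{definition}
A \emph{move} is a triple $(h,u,w)$, where $h$ is a reflection and $u,w\in\mathbb C^n$ have disjoint supports. Its \emph{effect} is
\[
J_h(u,w)=\re\bigl(\overline w\,(hu)\bigr)-\re\bigl(\overline u\,(hw)\bigr)\in\R^n .
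\]
The move is \emph{admissible} at a vector $p'\ge0$ if $|u|^2+|hu|^2+|w|^2+|hw|^2\le p'$.
\end{definition}

The effect is bilinear over $\R$, and
\begin{equation}\label{eq:adj}
\varphi\cdot J_h(u,w)=\re\langle u,[h,\varphi]w\rangle,\qquad\varphi\in\R^n .
\end{equation}
In particular, its coordinates sum to zero. Admissibility implies $|J_h(u,w)|\le p'/2$.

Sections~\ref{sub:refl} and \ref{sub:mono} put a solution of (\textbf{SDP-d}) in a monotone form. Sections~\ref{sub:noise} and \ref{sub:fb} turn this form into a short sequence of admissible moves, and Section~\ref{sub:real} realizes each move by a word. Throughout, we set
\[
\delta=\frac{\eps^2}{100},\qquad L=\log\frac{e\,m(1+D)}{\eps},\qquad n_0=\Bigl\lceil2\log_2\frac{3(1+D)}{\delta}\Bigr\rceil .
\]
We let $R$ be the least power of two such that $R\ge2D_1/\delta$, where
\[
\Lambda=6+16\log_2R,\qquad D_1=n_0\Lambda(1+D).
\]
Then $n_0$, $\log_2R$ and $\Lambda$ are all at most $CL$.

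\subsection{Reduction to Few Reflections}\label{sub:refl}

\begin{lemma}\label{lem:refl}
There are a set $\mathcal R$ of at most $mn_0$ reflections and a vector $b\in\R^n$ such that $\|b-(q-p)\|_1\le\delta$ and
\begin{equation}\label{eq:b}
f\cdot b\le n_0D\max_{h\in\mathcal R}\|[h,f]\|\qquad\text{for all }f\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
Take an optimal solution of (\textbf{SDP-d}), fix $a$, and write $U=U_a$ and $M^{(0)}=M_a$. Let $s_1,\dots,s_{n_0}$ be independent uniform sign vectors, and put
\[
h_j=U^\dagger s_jU,\qquad M^{(j)}=\tfrac12\bigl(M^{(j-1)}+h_jM^{(j-1)}h_j\bigr).
\]
Then $\|M^{(j)}\|_1\le\|M_a\|_1$, and
\[
\tr f\bigl(M^{(j-1)}-M^{(j)}\bigr)=\tfrac12\tr(f-h_jfh_j)M^{(j-1)}\le\|[h_j,f]\|\,\|M_a\|_1 .
\]

It remains to bound the diagonal of $M^{(n_0)}$. The matrix $M'=UM_aU^\dagger$ has zero diagonal, and $UM^{(n_0)}U^\dagger$ has entries $\chi_{yy'}M'_{yy'}$, where $\chi_{yy'}$ indicates that $s_j(y)=s_j(y')$ for all $j$. For $y<y'$, these indicators are pairwise independent with mean $2^{-n_0}$. Moreover, $|M'_{yy'}|^2\le d_yd_{y'}$, where $d=\dg\bigl((M'^2)^{1/2}\bigr)$ has $\|d\|_1=\|M_a\|_1$. Therefore
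\[
M^{(n_0)}_{xx}=2\sum_{y<y'}\chi_{yy'}\re\bigl(\overline{U_{yx}}M'_{yy'}U_{y'x}\bigr)
\]
has mean $2^{-n_0}(M_a)_{xx}$ and variance at most $2^{1-n_0}\bigl(\sum_y|U_{yx}|^2d_y\bigr)^2$. Summing over $x$ gives $\E\|\dg M^{(n_0)}\|_1\le3\cdot2^{-n_0/2}\|M_a\|_1$. For each $a$, fix signs that achieve this bound, and let $b$ be the sum over $a$ of $\dg(M^{(0)}-M^{(n_0)})$.
\end{proof}

Note that $\|b\|_1\le3$. Taking constant $f$ in \eqref{eq:b} shows that the coordinates of $b$ sum to zero.

\subsection{A Monotone Decomposition}\label{sub:mono}

For $S\subset\sX$, let $\Pi_S$ be the coordinate projection onto $S$.

\begin{definition}
Let $f\in[0,R]^n$. A \emph{hop at $f$} consists of a reflection $h\in\mathcal R$, a length $\ell\in\{1,2,4,\dots,R/2\}$, integers $0\le j\le R$ and $o\in\{2,3\}$, sets $S,S'\subset\sX$, and unit vectors $u,w$ supported on $S,S'$ respectively, such that
\begin{gather*}
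f(S)\subset[j\ell,(j+1)\ell],\qquad f(S')\subset[(j+o)\ell,(j+o+1)\ell],\\
\lambda:=\|\Pi_{S'}h\Pi_S\|\ge1/\ell,\qquad\Pi_{S'}hu=\lambda w,\qquad\Pi_Shw=\lambda u .
\end{gather*}
The two intervals are its \emph{source} and \emph{target intervals}.
\end{definition}

Thus $u,w$ is a top singular pair of a submatrix of $h$. Every hop satisfies
\begin{equation}\label{eq:hop}
J_h(u,w)=\lambda(|w|^2-|u|^2),\qquad f\cdot(|w|^2-|u|^2)\ge\ell .
\end{equation}

\begin{proposition}\label{prop:hops}
There are $f\in[0,R]^n$ with
\begin{equation}\label{eq:lip}
\max_{h\in\mathcal R}\|[h,f]\|\le\Lambda,
\end{equation}
finitely many hops at $f$, indexed by $i$, and weights $\pi_i>0$, such that
\[
\sum_i\pi_i\ell_i\le D_1,\qquad\|b'-(q-p)\|_1\le2\delta,\qquad\text{where }\ b'=\sum_i\pi_i(|w_i|^2-|u_i|^2).
\]
\end{proposition}

\begin{proof}
We first show that \eqref{eq:lip} holds if there is no hop at $f$. At scale $\ell$, group the sites $x$ by the index $\lfloor f_x/\ell\rfloor$. Call two sites near if their indices differ by at most one. Sites near at scale $\ell$ are near at scale $2\ell$, and all sites are near at scale $R$. Being near at scale $2\ell$ but not at scale $\ell$ depends only on the two indices at scale $\ell$, and forces them to differ by $2$ or $3$. Hence $[h,f]$ is the sum of three block diagonals at scale $1$, with offsets $0,\pm1$, and of four incomplete block diagonals for each $\ell\le R/2$, with offsets $\pm2,\pm3$.

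The norm of a block diagonal is the largest norm of its blocks. If $f(S\cup S')$ lies in an interval of length $d$, then subtracting the midpoint from $f$ gives $\|\Pi_{S'}[h,f]\Pi_S\|\le d\,\|\Pi_{S'}h\Pi_S\|$. So the blocks of the first kind have norm at most $2$. For the other blocks $d\le4\ell$, and $\|\Pi_{S'}h\Pi_S\|<1/\ell$ because there is no hop. This gives $\|[h,f]\|\le6+16\log_2R=\Lambda$.

Now let $\mathcal K(f)$ be the convex hull of the vectors $(|w|^2-|u|^2)/\ell$ over all hops at $f$, together with $0$ when $f$ satisfies \eqref{eq:lip}. We have just seen that $\mathcal K(f)$ is non-empty. The discrete data of a hop range over a finite set, and all conditions on $(f,u,w)$ are closed. By Carath\'eodory's theorem, $\mathcal K$ therefore has a closed graph. Apply Kakutani's theorem \cite[Corollary 17.55]{AlBo06} to
\[
(f,v)\mapsto\Bigl(\operatorname*{arg\,max}_{f'\in[0,R]^n}f'\cdot(b-2Rv)\Bigr)\times\mathcal K(f)
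\]
on $[0,R]^n\times\{v:\|v\|_1\le2\}$. Let $(f,v)$ be a fixed point and put $b'=2Rv$. Since $b-b'$ has coordinate sum zero,
\begin{equation}\label{eq:fix}
f\cdot(b-b')=\tfrac R2\|b-b'\|_1\ge0 .
\end{equation}
Thus $2R\,f\cdot v\le f\cdot b\le3R/2$, so $f\cdot v<1$. By \eqref{eq:hop}, $v$ is not a convex combination of hop vectors alone. Hence $f$ satisfies \eqref{eq:lip}, and \eqref{eq:b} gives $f\cdot b\le D_1$. Writing $b'$ in the stated form, we obtain $\sum_i\pi_i\ell_i\le f\cdot b'\le D_1$. Finally, \eqref{eq:fix} gives $\|b-b'\|_1\le2D_1/R\le\delta$.
\end{proof}

\subsection{Analysis of the Sampling Error}\label{sub:noise}

Fix the data of Proposition~\ref{prop:hops}. We divide the hops into \emph{classes} according to $(h,\ell,o,\,j\bmod5)$. Allowing empty classes, there are $K=10\,mn_0\log_2R$ of them. A \emph{block} $B$ consists of the hops of one class that have the same $j$.

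For a class, let $P$ project onto the sites whose $f$-value lies in one of its source intervals, and define $Q$ in the same way from its target intervals. For a block $B$ of the class, let $Q_B$ project onto the sites in its target interval, let $t_B$ be the midpoint of that interval, and let $\omega_B=|f-t_B|$. Within a class, the $Q_B$ are mutually orthogonal, and every source interval is at distance at least $\ell$ from every target interval. In particular, $\omega_B\ge\ell$ on the sites of $P$.

We use the following bound of Bhatia, Davis and McIntosh \cite[Section VII.2]{Bha97}. If the spectra of Hermitian matrices $A,A'$ are at distance at least $\ell$, then $\|X\|\le\frac{\pi}{2\ell}\|AX-XA'\|$ for every $X$. Together with \eqref{eq:lip}, it gives
\begin{equation}\label{eq:decay}
\|PhQ\|\le2\Lambda/\ell,\qquad\|\omega_BPhQ_B\|\le2\Lambda .
\end{equation}
The second bound follows from the first, since $(f-t_B)PhQ_B=P[f,h]Q_B+PhQ_B(f-t_B)$.

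Write $P_i$ and $\omega_i$ for the objects attached to the class and block of hop $i$, and define
\[
v_i=\Bigl(\frac{\pi_i\ell_i}{D_1}\Bigr)^{1/2}w_i,\qquad y_i^\circ=\frac1{\lambda_i}\Bigl(\frac{\pi_i}{\ell_iD_1}\Bigr)^{1/2}u_i .
\]
Let $\mathcal F$ be the real Hilbert space of families $y=(y_i)$ of complex vectors with $P_iy_i=y_i$, where $\|y\|^2=\sum_i\|y_i\|^2$. For $y\in\mathcal F$ and $\varphi\in\R^n$, set
\[
\dv y=\sum_iJ_{h_i}(y_i,v_i),\qquad\nabla_i\varphi=P_i[h_i,\varphi]v_i .
\]
By \eqref{eq:adj}, $\varphi\cdot\dv y$ is the inner product of $y$ and $\nabla\varphi$ in $\mathcal F$. By \eqref{eq:hop} and $\lambda_i\ge1/\ell_i$,
\begin{equation}\label{eq:base}
\dv y^\circ=b'/D_1,\qquad\|y^\circ\|\le1,\qquad\sum_i\|v_i\|^2\le1 .
\end{equation}

Introduce the strictly positive weight
\[
\mu=\frac1n+|b'|+\sum_i\bigl(8\Lambda^2|v_i|^2+2\,|\omega_iP_ih_iv_i|^2\bigr),\qquad\|\varphi\|_\mu^2=\mu\cdot\varphi^2 .
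\]
By \eqref{eq:decay}, $\|\mu\|_1\le C\Lambda^2$ and $\ell_i\|\nabla_i\varphi\|\le2\Lambda\|\varphi v_i\|+\|\varphi\,\omega_iP_ih_iv_i\|$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla\varphi\|^2\le\sum_i\ell_i^2\|\nabla_i\varphi\|^2\le\|\varphi\|_\mu^2 .
\end{equation}
For $s\ge1$, define a Hilbert norm and its dual by
\[
\|\varphi\|_{(s)}^2=\|\varphi\|_\mu^2+s^2\|\nabla\varphi\|^2,\qquad\|e\|_{(s)*}=\sup_{\|\varphi\|_{(s)}\le1}\varphi\cdot e .
\]

The next lemma is where monotonicity is used. It says that a function with a small gradient cannot concentrate on a single block. The argument is in the spirit of positive commutator estimates \cite{Kat68}.

\begin{lemma}\label{lem:hardy}
For every block $B$ of length $\ell$, every $s\in[1,D_1]$ and every $\varphi\in\R^n$,
\[
\sum_{i\in B}\|\varphi v_i\|^2\le\frac{3\ell}s\|\varphi\|_{(s)}^2 .
\]
\end{lemma}

\begin{proof}
For any hop, $\lambda_i\varphi u_i=\Pi_{S_i}h_i\varphi w_i-\Pi_{S_i}[h_i,\varphi]w_i$. Since $\|\Pi_{S_i}h_i\Pi_{S_i'}\|=\lambda_i\ge1/\ell_i$, this gives
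\[
\|\varphi u_i\|\le\|\varphi w_i\|+\ell_i\|P_i[h_i,\varphi]w_i\| .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:grad},
\begin{align}
\sum_i\pi_i\bigl(\|\varphi u_i\|^2-\|\varphi w_i\|^2\bigr)_+
&\le D_1\sum_i\|\nabla_i\varphi\|\bigl(2\|\varphi v_i\|+\ell_i\|\nabla_i\varphi\|\bigr)\nonumber\\
&\le3D_1\|\nabla\varphi\|\,\|\varphi\|_\mu .\label{eq:loss}
\end{align}

Choose a level $t$ strictly between the source and target intervals of $B$. Let $\chi$ be the indicator of $\{f>t\}$ and put $\Delta_i=\|\chi\varphi w_i\|^2-\|\chi\varphi u_i\|^2$. Then
\[
\sum_i\pi_i\Delta_i=b'\cdot(\chi\varphi^2)\le\|\varphi\|_\mu^2 .
\]
If $i\in B$, then $\Delta_i=\|\varphi w_i\|^2$. For any other hop there are two cases. If $\chi u_i=0$, then $\Delta_i\ge0$. Otherwise the whole support of $w_i$ lies above the level $t$, and $\Delta_i\ge\|\varphi w_i\|^2-\|\varphi u_i\|^2$. Hence \eqref{eq:loss} yields
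\[
\sum_{i\in B}\pi_i\|\varphi w_i\|^2\le\|\varphi\|_\mu^2+3D_1\|\nabla\varphi\|\,\|\varphi\|_\mu .
\]
Multiply by $\ell/D_1$, and use $s\le D_1$ and $2s\|\nabla\varphi\|\,\|\varphi\|_\mu\le\|\varphi\|_{(s)}^2$.
\end{proof}

We now merge all hops of a class into one random move. Let $g_i$ be independent uniform signs. For $y\in\mathcal F$,
\begin{equation}\label{eq:sample}
\sum_{\text{classes }\mathcal C}J_h\Bigl(\sum_{i\in\mathcal C}g_iy_i,\sum_{i\in\mathcal C}g_iv_i\Bigr)=\dv y+\zeta(y),\qquad
\zeta(y)=\sum_{\mathcal C}\sum_{\substack{i,i'\in\mathcal C\\i\ne i'}}g_ig_{i'}J_h(y_i,v_{i'}),
\end{equation}
where $h$ is the reflection of the class. Each term on the left is the effect of a move, because $PQ=0$. The sampling error $\zeta(y)$ is linear in $y$ and has mean zero.

\begin{proposition}\label{prop:noise}
For all $y\in\mathcal F$ and $s\in[1,D_1]$, we have $\E\|\zeta(y)\|_{(s)*}^2\le C\Lambda^2\|y\|^2/s$.
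\end{proposition}

\begin{proof}
The products $g_ig_{i'}$ are orthonormal over unordered pairs. It is therefore enough to show, for a fixed class $\mathcal C$ and a vector $\xi=P\xi$, that
\begin{equation}\label{eq:goal}
\sum_{i\in\mathcal C}\|J_h(\xi,v_i)\|_{(s)*}^2\le C\Lambda^2\|\xi\|^2/s .
\end{equation}
We shall use the following implication, valid for any vectors $z_i$ and $\xi'$:
\begin{equation}\label{eq:fact}
\sum_i\|\varphi z_i\|^2\le A\|\varphi\|_{(s)}^2\ \ \forall\varphi
\quad\Longrightarrow\quad
\sum_i\|\re(\overline{\xi'}z_i)\|_{(s)*}^2\le A\|\xi'\|^2 .
\end{equation}
Indeed, let $Z=\sum_i|z_i|^2$. The Cauchy--Schwarz inequality gives $|\varphi\cdot\re(\overline{\xi'}z_i)|^2\le(Z\cdot\varphi^2)\,\|\xi'z_i/\sqrt Z\|^2$, with $0/0=0$. Take the supremum over $\varphi$ and then sum over $i$.

The first term of $J_h(\xi,v_i)$ is $\re(\overline{v_i}\,(Q_Bh\xi))$ for $i\in B$. By Lemma~\ref{lem:hardy}, \eqref{eq:fact} and \eqref{eq:decay}, the squared norms of these terms add up to at most
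\[
\frac{3\ell}s\sum_B\|Q_Bh\xi\|^2\le\frac{12\Lambda^2}{s\ell}\|\xi\|^2 .
\]

For the second term, define a weight on the sites of $P$ by
\[
\varrho_B=\omega_B\ \text{ where }\omega_B>s,\qquad
\varrho_B=\min\{s,\sqrt{s/\ell}\;\omega_B\}\ \text{ where }\omega_B\le s .
\]
We claim that
\begin{equation}\label{eq:rho}
\sum_{i\in B}\|\varphi\,\varrho_BPhv_i\|^2\le C\Lambda^2\|\varphi\|_{(s)}^2 .
\end{equation}
The sites with $\omega_B>s$ contribute at most $\|\varphi\|_\mu^2$, by the definition of $\mu$. On the other sites, write $\varphi Phv_i=Ph\varphi v_i-\nabla_i\varphi$. By \eqref{eq:decay}, they contribute at most
\[
\frac{2s}\ell(2\Lambda)^2\sum_{i\in B}\|\varphi v_i\|^2+2s^2\|\nabla\varphi\|^2 .
\]
Lemma~\ref{lem:hardy} now gives \eqref{eq:rho}.

Apply \eqref{eq:fact} to each block, with $z_i=\varrho_BPhv_i$ and $\xi'=\xi/\varrho_B$. The squared norms of the terms $\re(\overline\xi\,(hv_i))$ then add up to at most $C\Lambda^2\sum_B\|\xi/\varrho_B\|^2$. The midpoints $t_B$ are at least $5\ell$ apart, and $\omega_B\ge\ell\ge1$ on the sites of $P$. So at each such site,
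\[
\sum_B\varrho_B^{-2}\le\sum_{B:\,\omega_B>s}\frac1{\omega_B^2}+\frac{\#\{B:\omega_B\le s\}}{s^2}+\frac\ell s\sum_B\frac1{\omega_B^2}\le\frac Cs .
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Correction of the Error by Feedback}\label{sub:fb}

\begin{proposition}\label{prop:schedule}
There are a vector $\nu\ge0$ with $\|\nu\|_1\le3\delta$ and a sequence of
\[
N_0\le C\,m^3(1+D)\,\eps^{-4}L^{14}
\]
moves with the following properties. Let $p_0=p+\nu$, and let $p_l$ be $p_{l-1}$ plus the effect of the $l$-th move. Then the $l$-th move is admissible at $p_{l-1}$ for every $l$, and $|p_{N_0}-q|\le2\nu$.
\end{proposition}

\begin{proof}
\emph{The feedback law.} Let $\mathcal E$ be $\R^n$ with the norm $\|e\|_{\mathcal E}^2=\sum_xe_x^2/\mu_x$. By \eqref{eq:grad}, $\dv:\mathcal F\to\mathcal E$ is a contraction. Its polar decomposition provides a contraction $O:\mathcal E\to\mathcal F$ such that
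\[
\dv O=G:=(\dv\dv^*)^{1/2},\qquad0\preccurlyeq G\preccurlyeq I .
\]
Since $\dv^*(\mu\varphi)=\nabla\varphi$, we have $\|e\|_{(s)*}^2=\langle e,(I+s^2G^2)^{-1}e\rangle_{\mathcal E}$. For $x\in[0,1]$ and integers $\tau\ge0$, we have $(1-x)^{2\tau}\le2/(1+s^2x^2)$ with $s=\min\{\max\{\tau,1\},D_1\}$. Proposition~\ref{prop:noise} therefore gives, for every integer $T\ge D_1$,
\begin{equation}\label{eq:Theta}
\sum_{\tau=0}^{T-1}\E\|(I-G)^\tau\zeta(y)\|_{\mathcal E}^2\le\Theta\|y\|^2,\qquad\Theta:=C\Lambda^2\Bigl(\log T+\frac T{D_1}\Bigr).
\end{equation}

We use $T$ rounds. Put $\theta=D_1/T$ and $k=\lceil4r^2\Theta\rceil$, where $T$ and $r\ge2$ are chosen at the end. Let $e_t$ be the total effect of the rounds $0,\dots,t-1$, minus $(t/T)b'$. In round $t$, set
\[
y_t=\theta y^\circ-Oe_t,
\]
and draw $k$ fresh independent families of signs. For each family and each class $\mathcal C$, make the move with
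\[
u=(k\theta)^{-1/2}\sum_{i\in\mathcal C}g_iy_{t,i},\qquad w=(\theta/k)^{1/2}\sum_{i\in\mathcal C}g_iv_i .
\]
There are $N_0=TkK$ moves in all, and we will ensure that $r\ge\log N_0$. Let $\zeta_t$ be the average of the $k$ copies of $\zeta$ drawn in round $t$. By \eqref{eq:base} and \eqref{eq:sample},
\[
e_0=0,\qquad e_{t+1}=(I-G)e_t+\zeta_t(y_t).
\]

\emph{Second moments.} By linearity, $y_t=\sum_{d\ge0}y_t^{(d)}$ and $e_t=\sum_{d\ge1}e_t^{(d)}$, where
\[
y_t^{(0)}=\theta y^\circ,\qquad
e_t^{(d+1)}=\sum_{\tau=0}^{t-1}(I-G)^\tau\zeta_{t-1-\tau}\bigl(y^{(d)}_{t-1-\tau}\bigr),\qquad
y_t^{(d+1)}=-Oe_t^{(d+1)} .
\]
The terms with $d>t$ vanish. The coordinates of $e_t^{(d)}$ and $y_t^{(d)}$ are polynomials of degree at most $2d$ in the signs of the rounds before $t$.

The summands of $e_t^{(d+1)}$ are martingale differences when ordered by round. Hence, for every non-negative quadratic form $\mathfrak q$,
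\[
\E\,\mathfrak q(e_t^{(d+1)})=\sum_{\tau=0}^{t-1}\E\,\mathfrak q_\tau\bigl(y^{(d)}_{t-1-\tau}\bigr),\qquad
\mathfrak q_\tau(y):=\frac1k\,\E\,\mathfrak q\bigl((I-G)^\tau\zeta(y)\bigr).
\]
Each $\mathfrak q_\tau$ is a non-negative quadratic form that does not depend on $t$. By induction on $d$, the expectation of any non-negative quadratic form in $e_t^{(d)}$ or $y_t^{(d)}$ is non-decreasing in $t$. Combining this with \eqref{eq:Theta}, we obtain
\[
\E\|y_T^{(d+1)}\|^2\le\E\|e_T^{(d+1)}\|_{\mathcal E}^2\le\frac\Theta k\,\E\|y_T^{(d)}\|^2 .
\]
Therefore
\begin{equation}\label{eq:levels}
\E\|y_T^{(d)}\|^2\le\theta^2(2r)^{-2d}\quad(d\ge0),\qquad
\E\|e_T^{(d)}\|_{\mathcal E}^2\le\theta^2(2r)^{-2d}\quad(d\ge1).
\end{equation}

\emph{Coordinatewise maxima.} Bonami's inequality states that $\|Y\|_{L^r}\le(r-1)^{d/2}\|Y\|_{L^2}$ for $r\ge2$ and every polynomial $Y$ of degree at most $d$ in independent uniform signs \cite[Theorem 9.21]{ODo14}. It extends to complex coefficients by separating real and imaginary parts. Also, since $r\ge\log N_0$, any family of at most $N_0$ random variables satisfies $\bigl\|\max_l|Y_l|\bigr\|_{L^2}\le3\max_l\|Y_l\|_{L^r}$. Using monotonicity in $t$, we get
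\[
\E\max_{t\le T}|e_t(x)|\le3\sum_{d\ge1}r^d\,\|e_T^{(d)}(x)\|_{L^2}.
\]
Sum over $x$, and apply the Cauchy--Schwarz inequality with weight $\mu$ and then \eqref{eq:levels}. This gives
\begin{equation}\label{eq:maxe}
\E\Bigl\|\max_{t\le T}|e_t|\Bigr\|_1\le3\,\|\mu\|_1^{1/2}\,\theta\sum_{d\ge1}2^{-d}\le C\Lambda\theta .
\end{equation}

Next, let $z$ be the coordinatewise maximum of $|u|^2+|hu|^2+|w|^2+|hw|^2$ over all $N_0$ moves. For any move, the part of $(hu)(x)$ that comes from $y_t^{(d)}$ has degree at most $2d+1$. By monotonicity, its second moment is at most $\varsigma_d(x)^2/(k\theta)$, where
\[
\varsigma_d(x)^2=\sum_i\E\,\bigl|(h_iy^{(d)}_{T,i})(x)\bigr|^2,\qquad\|\varsigma_d\|^2=\E\|y_T^{(d)}\|^2 .
\]
Hence, by Minkowski's inequality and \eqref{eq:levels},
\[
\E\bigl\|\max|hu|^2\bigr\|_1\le\frac9{k\theta}\Bigl(\sum_{d\ge0}r^{d+1/2}\|\varsigma_d\|\Bigr)^2\le\frac{36\,r\theta}k .
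\]
The same argument applies to $u$. It also applies to $w$ and $hw$, which have degree one, by \eqref{eq:base}. Thus
\begin{equation}\label{eq:maxz}
\E\|z\|_1\le Cr\theta/k .
\end{equation}

\emph{Choice of parameters.} Define
\[
\nu=|b'-(q-p)|+\max_{t\le T}|e_t|+(kK+1)z .
\]
By \eqref{eq:maxe} and \eqref{eq:maxz}, $\E\|\nu\|_1\le2\delta+C_1\theta(\Lambda+Kr)$ for an absolute constant $C_1\ge1$. Take $T=\lceil C_1D_1(\Lambda+Kr)/\delta\rceil$, so that $\E\|\nu\|_1\le3\delta$. Then
\[
K\le CmL^2,\qquad T\le Cm(1+D)rL^4/\delta,\qquad k\le Cmr^3L^4/\delta,
\]
and so $N_0\le Cm^3(1+D)\delta^{-2}r^4L^{10}$. The condition $r\ge\log N_0$ holds if $r$ is a sufficiently large absolute multiple of $L$. This gives the stated bound on $N_0$.

Fix an outcome of the signs with $\|\nu\|_1\le3\delta$. At the start of round $t$, the current vector is
\[
p+\nu+\tfrac tTb'+e_t\ \ge\ \bigl(1-\tfrac tT\bigr)p+\tfrac tTq+(kK+1)z .
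\]
Each of the $kK$ moves of the round changes it by at most $z/2$ in every coordinate. It therefore stays above $z$, and every move is admissible. Finally, $p_{N_0}-q=\nu+(b'-(q-p))+e_T$, so $|p_{N_0}-q|\le2\nu$.
\end{proof}

\subsection{Realization of the Moves}\label{sub:real}

We use the following form of the time-dependent Suzuki product formula \cite[Theorem 1]{WBHS10}. Let $k\ge1$ and $\Upsilon\ge1$. Let $A_1,\dots,A_M$ be smooth skew-Hermitian matrix functions on $[0,1]$ with
\[
\sum_l\Bigl\|\frac{\mathrm d^d}{\mathrm dt^d}A_l(t)\Bigr\|\le\Upsilon^{d+1},\qquad0\le d\le2k .
\]
Then, for $\eta\in(0,1]$, the time-one propagator of $\sum_lA_l(t)$ is within $\eta$, in operator norm, of a product of at most $C_kM\Upsilon(\Upsilon/\eta)^{1/(2k)}$ factors $\exp(\tau A_l(t))$ with $\tau\in\R$ and $t\in[0,1]$.

\begin{lemma}\label{lem:move}
Let $(h,u,w)$ be admissible at $p'$, and write $J=J_h(u,w)$. For all $\kappa>0$ and $\eta\in(0,1]$, there is a word $W$ of even length at most $C_\kappa\eta^{-\kappa}$ with
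\[
\bigl\|W\sqrt{p'}-\sqrt{p'+J}\bigr\|\le\eta\,\bigl\|\sqrt{p'}\bigr\| .
\]
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $\xi_t=\sqrt{p'+tJ}$, $\phi_1(t)=|u|/\xi_t$ and $\phi_2(t)=|w|/\xi_t$, with $0/0=0$. Since $|J|\le p'/2$, the diagonal matrices $\phi_1,\phi_2$ and their derivatives of order $d$ are bounded by constants $C_d$. Put
\[
F(t)=(w/\xi_t)^\dagger\,h\,(u/\xi_t),\qquad\Omega(t)=\tfrac12\re\bigl(F(t)-F(t)^\dagger\bigr),
\]
where the quotients are diagonal matrices and the real part is taken entrywise. Then $\Omega$ is real and antisymmetric, and $2\xi_t\,(\Omega(t)\xi_t)=J$ coordinatewise. Hence $\dot\xi_t=\Omega(t)\xi_t$. It suffices to approximate the propagator of $\Omega$ by a word.

As $u$ and $w$ have disjoint supports, there is a diagonal unitary $Y$ with $Y|u|=u$ and $Y|w|=\ii w$. Let $h'=Y^\dagger hY$. Since $\phi_1\phi_2=0$,
\[
F-F^\dagger=\ii(\phi_2h'\phi_1+\phi_1h'\phi_2)=-\ii[\phi_1,[\phi_2,h']] .
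\]
Consequently,
\[
\Omega(t)=\tfrac14\,\partial_{x_1}\partial_{x_2}(A+\overline A)\big|_{x_1=x_2=0},\qquad
A(x_1,x_2,t)=\ii\,e^{\ii(x_1\phi_1+x_2\phi_2)}h'e^{-\ii(x_1\phi_1+x_2\phi_2)} .
\]
The matrices $A$ and $\overline A$ are skew-Hermitian. For all real $\tau$, the matrices $\exp(\tau A)$ and $\exp(\tau\overline A)$ are words of length $2$. For bounded $(x_1,x_2)$, all partial derivatives of $A$ are bounded independently of the dimension.

Fix an integer $k\ge2/\kappa$. Replace each of $\partial_{x_1}$ and $\partial_{x_2}$ by a finite difference formula of order $2k$ with step $\eta^{1/(2k)}$. By Taylor's formula, this changes $\Omega(t)$, and hence its propagator, by at most $C_k\eta$. The new generator is a sum of at most $C_k$ terms. Each is a real multiple, of size at most $C_k\eta^{-1/k}$, of $A$ or $\overline A$ at a fixed point $(x_1,x_2)$. Apply the product formula with $\Upsilon=C_k\eta^{-1/k}$. It gives a word of even length at most $C_k\eta^{-2/k}$, with total error $C_k\eta$. Rescaling $\eta$ by a constant completes the proof.
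\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the moves of Proposition~\ref{prop:schedule}. Realize each by Lemma~\ref{lem:move}, with $\eta=\eps/(4N_0)$ and an exponent $\kappa'>0$, and let $W$ be the product of these words. Every $p_l$ has total mass at most $1+3\delta$, and words are unitary. Hence $\|W\sqrt{p_0}-\sqrt{p_{N_0}}\|\le\eps/2$. Since $\|\sqrt{p'}-\sqrt{p''}\|^2\le\|p'-p''\|_1$ for non-negative vectors,
\[
\|W\sqrt p-\sqrt q\|\le\sqrt{3\delta}+\frac\eps2+\sqrt{6\delta}\le\eps .
\]
The length of $W$ is at most $C_{\kappa'}N_0(N_0/\eps)^{\kappa'}$. This gives the stated bound when $\kappa'$ is small enough in terms of $\kappa$. The last assertion follows from Lemma~\ref{lem:word}, because every vector with populations $p$ is mapped to $\sqrt p$ by a diagonal unitary.
\end{proof}

\begin{corollary}\label{cor}
Consider a closed reversible q-MDP, and let $\kappa>0$.
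\begin{itemize}
\item[(a)] Suppose a relaxed trajectory goes from $p$ to $q$ in $N\ge1$ steps, in the setting of either part of Proposition~\ref{prop:lower}. Then a phase policy steers any pure state with populations $p$ to within $\eps$ of $q$, in the sense of Theorem~\ref{thm:main}, in at most $C_\kappa(m^3N/(\alpha\eps^4))^{1+\kappa}$ steps. In the setting of part~(b), read $\alpha=1$.
\item[(b)] If $p$ and $q$ are the point masses at $x$ and $x'$, and $D=D(p,q)<\infty$, then a phase policy maps $|x\rangle\langle x|$ exactly to $|x'\rangle\langle x'|$ in at most $C_\kappa(m^3(1+D))^{1+\kappa}$ steps.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) combines Proposition~\ref{prop:lower} and Theorem~\ref{thm:main}. For (b), we use one round of exact amplitude amplification \cite{BHMT02}. Take $W$ from the theorem with $\eps=1/2$, so that $a=|\langle x'|W|x\rangle|^2\ge1/4$. Let $Z_x=I+(e^{\ii\vartheta}-1)|x\rangle\langle x|$, and define $Z_{x'}$ likewise. The component of $WZ_xW^\dagger Z_{x'}W|x\rangle$ orthogonal to $|x'\rangle$ has norm $\sqrt{1-a}\,\bigl|1-4a\sin^2(\vartheta/2)\bigr|$, which vanishes for a suitable $\vartheta$. Since $W^\dagger$ is a word, Lemma~\ref{lem:word} applies.
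\end{proof}

\begin{remark}\label{rem:qubit}
One qubit of memory reduces the loss to a polylogarithmic factor. Suppose the controller may apply unitaries $\sum_x|x\rangle\langle x|\otimes Z_x$ to the system and a qubit. If $|\psi|^2\le p'$, it can turn $\sqrt{p'}\otimes|0\rangle$ into $\psi\otimes|1\rangle+\sqrt{p'-|\psi|^2}\otimes|0\rangle$. It can then apply $h=U_a^\dagger sU_a$ to the first term alone in two steps, by conditioning $s$ on the qubit, and rotate the qubit back to $|0\rangle$. This adds exactly $|h\psi|^2-|\psi|^2$ to $p'$.

For an admissible move, the two vectors $\psi_\pm=(I\mp\ii h)(u\pm\ii w)/\sqrt8$ satisfy $|\psi_\pm|^2\le p'/2$, and their contributions add up to $J_h(u,w)$. So each move takes four steps, and the transfer takes at most $Cm^3(1+D)\eps^{-4}L^{14}$ steps.
\end{remark}

\section{Semi-Definite Programming for the Discounted Cost}\label{sec:disc}

We return to the criterion of \cite{SSY2}. Let the one-stage cost be $\tr\bigl((c\otimes I)\sigma\bigr)$, where $c$ is a Hermitian operator on $\mathcal H_{\sX}$, not necessarily diagonal. For $\beta\in(0,1)$, let $V^*_\beta(\rho_0)$ be the infimum of $\sum_t\beta^t\tr\bigl((c\otimes I)\sigma_t\bigr)$ over classical-state-preserving policies. The program of \cite{SSY2} for this problem is
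\begin{tcolorbox}[colback=white]
\begin{align*}
(\textbf{SDP-w})\qquad S_\beta(\rho_0)=\min_{\sigma\succcurlyeq0}\ &\tr\bigl((c\otimes I)\sigma\bigr)\\
\text{s.t. }\ &\dg\tr_{\sA}\sigma-\beta\dg\N(\sigma)=(1-\beta)\dg\rho_0 .
\end{align*}
\end{tcolorbox}
Along every relaxed trajectory, the occupation operator $(1-\beta)\sum_t\beta^t\sigma_t$ is feasible. This gives the bound $S_\beta\le(1-\beta)V_\beta^*$ of \cite{SSY2}, and it shows that $S_\beta$ also bounds the normalized cost of controllers with quantum memory.

\begin{theorem}\label{thm:disc}
Consider a closed, reversible and $\alpha$-aperiodic q-MDP with $\|c\|\le1$ and a pure initial state $\rho_0$. Let $\kappa>0$, $\eps\in(0,1]$ and $\beta,\beta'\in(0,1)$. If
\[
\frac1{1-\beta'}\ge C_\kappa\left(\frac{m^3}{\alpha\,\eps^5}\cdot\frac1{1-\beta}\right)^{1+\kappa},
\]
then
\[
S_{\beta'}(\rho_0)\le(1-\beta')\,V^*_{\beta'}(\rho_0)\le S_\beta(\rho_0)+\eps .
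\]
If $c$ is diagonal, the upper bound is achieved by a phase policy.
\end{theorem}

\begin{proof}
Only the upper bound remains to be proved. Let $\sigma$ be optimal for (\textbf{SDP-w}). The constraint forces $\tr\sigma=1$. Put $\rho^*=\tr_{\sA}\sigma$, $q=\dg\rho^*$ and $p=\dg\rho_0$. The constraint can then be written as
\[
q-p=\frac\beta{1-\beta}\bigl(\dg\N(\sigma)-\dg\tr_{\sA}\sigma\bigr).
\]
By Proposition~\ref{prop:lower}(a), $D(p,q)\le2/(\alpha(1-\beta))$. By Theorem~\ref{thm:main}, a phase policy with
\[
N\le C_\kappa\left(\frac{m^3}{\alpha\eps^4(1-\beta)}\right)^{1+\kappa}
\]
steps, followed by a diagonal unitary, reaches a unit vector $\psi$ with $\|\psi-\sqrt q\|\le\eps/4$.

Define $\Xi_{xx}=1$ for all $x$. For $x\ne x'$, define $\Xi_{xx'}=\rho^*_{xx'}/\sqrt{q_xq_{x'}}$ if $q_xq_{x'}>0$, and $\Xi_{xx'}=0$ otherwise. The matrix $\Xi$ is positive semi-definite with unit diagonal. Entrywise multiplication by $\Xi$ is therefore a quantum channel that fixes each $|x\rangle\langle x|$, and it maps $\sqrt q\sqrt q^{\,\mathsf T}$ to $\rho^*$. At time $N$, apply the diagonal unitary and then this channel, and use action $0$ from then on.

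From time $N$ on, the state is within $\eps/2$ of $\rho^*$ in trace norm, so each stage costs at most $S_\beta(\rho_0)+\eps/2$. Each earlier stage costs at most $1\le S_\beta(\rho_0)+2$. Hence
\[
(1-\beta')V^*_{\beta'}(\rho_0)\le S_\beta(\rho_0)+\frac\eps2+2N(1-\beta').
\]
The hypothesis on $\beta'$ makes the last term at most $\eps/2$. If $c$ is diagonal, multiplication by $\Xi$ does not affect the cost and can be omitted.
\end{proof}

\begin{remark}\label{rem:assumption}
The exactness result of \cite{SSY2} does not cover these models. Its hypothesis, Assumption~2 there, implies that $V_\beta^*$ is a linear function of the populations. Take a qubit with basis $|1\rangle,|2\rangle$, $m=1$ and $c=|1\rangle\langle1|$. Let $U_1=e^{-\ii\tau X}$, where $X$ is the Pauli matrix and $0<\tau<\pi/2$. The value is $0$ at $|2\rangle$ and $\sin^2\tau$ at $U_1^\dagger|2\rangle$. Linearity would force the value $1$ at $|1\rangle$, but the first two stages from $|1\rangle$ already cost at least $1+\beta\cos^2\tau$.
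\end{remark}

\begin{remark}
None of purity, aperiodicity and closedness can be omitted from Theorem~\ref{thm:disc}. Take a qubit with $c=-|+\rangle\langle+|$, where $|+\rangle=(|1\rangle+|2\rangle)/\sqrt2$, and consider three cases:
\begin{itemize}
\item[(i)] $U_1=I$ and $\rho_0=I/2$;
\item[(ii)] $U_1=X$ and $\rho_0=|1\rangle\langle1|$;
\item[(iii)] the channel of Remark~\ref{rem:assumption} followed by complete dephasing, and $\rho_0=|1\rangle\langle1|$.
\end{itemize}
In each case the state stays diagonal under every classical-state-preserving policy, so the normalized cost is $-1/2$ for every discount factor. On the other hand, $S_\beta\to-1$ as $\beta\to1$. To see this, take $\sigma^0$ close to $|+\rangle\langle+|$, with $\sigma^1=0$ in case (i) and $\sigma^1$ a multiple of $|1\rangle\langle1|$ of size $O(1-\beta)$ in the other two cases.
\end{remark}

\section{Conclusion}

For closed reversible q-MDPs, a feasible point of the semi-definite relaxation can be realized approximately without the workspace that would purify it. Diagonal phases steer a pure state in a number of steps that is almost linear in the SDP value and independent of the dimension. In the settings of Proposition~\ref{prop:lower}, and at fixed accuracy, quantum memory and measurement feedback therefore improve the number of steps by at most a subpolynomial factor. For aperiodic models with a pure initial state and an action-independent cost, the discounted program of \cite{SSY2} describes the achievable cost up to a fixed error and a similar rescaling of the horizon.

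\subsection{Some Future Research Directions}

The first question is whether one can take $\kappa=0$. By Remark~\ref{rem:qubit}, all of the loss beyond a polylogarithmic factor arises in the realization of single moves. We have not optimized the dependence on $\eps$ and $m$.

The second question concerns synthesis. The bounds on time and cost are values of semi-definite programs, but Proposition~\ref{prop:hops} uses a fixed point theorem, and we do not prove that the policy can be found in polynomial time. The policy is also non-stationary, so the bi-linear programs for stationary policies in \cite{SSY2} remain a separate problem.

Finally, reversibility is used in the construction to run a reflection for both positive and negative times. We do not know whether Theorem~\ref{thm:disc} remains true without it.

\end{document}
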